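# High-Order Consistency Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Song et al. (2023) bounds the error of a consistency model by $O((\Delta t)^p)$. It requires a pre-trained teacher, an ODE solver of order $p$, a Lipschitz model and zero loss. Without a teacher, existing guarantees on a time grid are at most first order. We obtain every order $p$ with none of these four requirements, by changing only the regression label of consistency training. Our bound is non-asymptotic and controls the mean-square distance to the true consistency function. For every bounded data distribution, letting the order grow gives discretization error $\exp(-cN^{2/3})$ with $N$ noise levels. At zero excess loss, this rate also holds uniformly on bounded sets. For a fixed smallest noise level, accuracy $\delta$ therefore takes $\operatorname{polylog}(1/\delta)$ levels and least-squares regressions, whereas earlier bounds are polynomial in $1/\delta$. We also show that the standard label cannot exceed first order, and that every linear scheme needs $\Omega(\log(1/\delta))$ levels.

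## 1 Introduction

A consistency model (Song et al., 2023) generates a sample in one network evaluation by learning the solution map of the probability flow (PF) ODE. It is usually trained on a finite grid of noise levels. A coarse grid biases the learned map, while a fine grid lets training errors accumulate over many intervals. It is therefore important to know how quickly the bias can decay as the grid is refined.

Theorem 1 of Song et al. answers this question for distillation. If the model is Lipschitz, the solver has order $p$, and the distillation loss vanishes, then the model is within $O((\Delta t)^p)$ of the teacher's solution map. Their Theorem 2 removes the teacher, but only for the Euler solver. The obstacle is that training without a teacher sees only the straight lines $x+tz$, whose direction agrees with the ODE only on average.

We show that these lines suffice for every order. We evaluate the model at $p+1$ points of one line, interpolate the outputs by a polynomial, and ask that its derivative have conditional mean zero. At Radau points, these equations are stable in mean square with no regularity assumption on the model. We then bound all derivatives of the true consistency function along the lines, with constants explicit enough to let $p$ grow.

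The table compares the guarantees for a fixed range of noise levels.

| | Teacher | Lipschitz model required | Training error allowed | Discretization error |
|---|---|---|---|---|
| Song et al. (2023), Theorem 1 | yes | yes | no | $O(N^{-p})$ |
| Lyu et al. (2024) | yes | yes | yes | $\tilde O(N^{-1})$ |
| Li et al. (2025) | no | no | yes | $\tilde O(N^{-1})$ |
| This paper, any bounded data | no | no | yes | $O(\exp(-cN^{2/3}))$ |

The error measures differ. Song et al. use the supremum distance to the teacher's map, and the next two works use Wasserstein distances. We use the $L^2$ distance to the true map, which controls the Wasserstein error. At zero excess loss we also obtain the supremum distance on every ball.

## 2 Diffusion Models and Consistency Functions

Let $x\sim p_{\rm data}$ have a finite second moment in $\mathbb R^d$, and let $z\sim\mathcal N(0,I)$ be independent of $x$. Write $p_t$ for the law of $x_t=x+tz$. Noise levels lie in $[\epsilon,T]$, where $0<\epsilon\le1\le T$ and $\Theta:=\log(T/\epsilon)\ge1$. The PF ODE is

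$$\frac{dy}{dt}=v(y,t):=-t\nabla\log p_t(y)=\mathbb E[z\mid x_t=y].$$

Its flow $\Phi_{t\to s}$ carries $p_t$ to $p_s$ (Song et al., 2021). The *consistency function* is $f(\cdot,t)=\Phi_{t\to\epsilon}$.

Two parameters of the data enter our bounds. The first is the Lipschitz constant of the true flow in variance-preserving coordinates,

$$L:=\sup_{\epsilon\le s\le t\le T}\sqrt{\frac{1+t^2}{1+s^2}}\;\operatorname{Lip}(\Phi_{t\to s})\ge 1 .$$

This is the constant of Li et al. (2025), taken over all pairs of times instead of grid pairs. The second is the *posterior width* $\rho_0\in[1,\infty]$. It is the least $\rho\ge1$ such that

$$\mathbb E\Big[\exp\Big(\frac{|x-\mathbb E[x\mid x_t]|^2}{\rho^2t^2}\Big)\Bigm| x_t=y\Big]\le e\qquad\text{for all }y\in\mathbb R^d,\ t\in[\epsilon,T].$$

We assume $L<\infty$ and allow $\rho_0=\infty$. Both are finite for every bounded distribution: if $|x|\le R$, then $L\le e^{R^2/(2\epsilon^2)}$ and $\rho_0\le\max(1,2R/\epsilon)$ (Appendix A.1).

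For distillation, Lyu et al. (2024) and Yang et al. (2025) reach accuracy $\delta$ with a number of levels polynomial in $1/\delta$. Chen et al. (2025) avoid Lipschitz assumptions when the loss is measured along exact trajectories. The closest result to ours is that of Li et al. (2025), who state a bound of $\tilde O(L^3d^{5/2}/\delta)$ regressions for training without a teacher. Continuous-time objectives (Song et al., 2023; Lu & Song, 2025) have no grid, but they require derivatives of the network with respect to its inputs. Nath et al. (2026) and Wang et al. (2026) analyze such objectives through an energy identity, of which our stability estimate is a discrete counterpart.

Several of our ingredients have earlier sources. Central differences of network outputs are used in practice by Sun et al. (2025) and Wang et al. (2025). Mou & Zhu (2024) apply high-order backward differences along sampled paths to policy evaluation. They prove convergence of the unprojected equations for orders one and two, and point out a stability obstacle at high orders. The two quadrature inequalities we use for stability are classical properties of Radau IIA methods (Hairer & Wanner, 1996, §§IV.12 and IV.14). Gatmiry et al. (2026) use polynomial approximation and collocation for high-accuracy sampling from a given score model.

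## 3 High-Order Consistency Losses

**Models.** A model is any measurable $f_\theta$ with $f_\theta(y,\epsilon)=y$ and $\mathbb E|f_\theta(x_t,t)|^2<\infty$ at each grid level. Its error is

$$\operatorname{err}(t):=\big(\mathbb E|f_\theta(x_t,t)-f(x_t,t)|^2\big)^{1/2}.$$

**Grid.** Let $0<c_1<\dots<c_p=1$ and $b_1,\dots,b_p>0$ be the nodes and weights of the right Radau rule on $[0,1]$. This rule integrates polynomials of degree at most $2p-2$ exactly. Put $c_0=0$, let $\ell_0,\dots,\ell_p$ be the Lagrange basis for $c_0,\dots,c_p$, and set $D_{ij}=\ell_j'(c_i)$.

Divide $[\epsilon,T]$ into $J$ blocks with endpoints $T_k=\epsilon e^{k\Theta/J}$, and define

$$h_k=T_{k+1}-T_k,\qquad t_{k,i}=T_k+c_ih_k\qquad(0\le k<J,\ 0\le i\le p).$$

There are $N=pJ$ levels above $\epsilon$.

**Definition 1.** The *order-$p$ consistency training loss* is

$$\mathcal L(f_\theta,f_{\theta^-})=\mathbb E\,\big|f_\theta(x+t_{k,i}z,\,t_{k,i})-\mathcal Y_{k,i}(f_{\theta^-})\big|^2,$$

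where $k$ is uniform, $i\in\{1,\dots,p\}$ has probability $b_i$, and the label is

$$\mathcal Y_{k,i}(g)=g(x+t_{k,i}z,\,t_{k,i})-\sum_{j=0}^pD_{ij}\,g(x+t_{k,j}z,\,t_{k,j}).$$

The *excess loss* is $\mathcal E(\theta)=\mathcal L(f_\theta,f_\theta)-\inf_g\mathcal L(g,f_\theta)$, with the infimum taken over all models.

For $p=1$ the label is $g(x+T_kz,T_k)$, so we recover standard consistency training with the squared $\ell_2$ metric. The excess loss discards the variance of the label that no regression can remove. In distillation the label is a function of the input, so the excess loss equals the loss. Thus $\mathcal E=0$ is the counterpart of the zero-loss hypothesis of Song et al.

**Theorem 1.** *There is a universal constant $C\ge1$ with the following property. Let $L<\infty$, $p\ge1$ and $J\ge\Theta$, and put*

$$d_p=d+p+\Theta,\qquad \kappa_p=\frac{CL^2\Theta^2}{\epsilon}\,\min\big(\rho_0,\sqrt{d_p}\big)^3\sqrt{d_p}.$$

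*Then every model satisfies*

$$\max_{0\le k\le J}\operatorname{err}(T_k)\le J\sqrt{\mathcal E(\theta)}+\epsilon\,\kappa_p\Big(\frac{\kappa_p}{J}\Big)^{p}.\tag{1}$$

*At the other grid levels, the error is at most $2p^2$ times the right side. Moreover, a model with zero excess loss exists, and it is unique at the grid levels up to null sets.*

*Proof.* We combine an energy estimate in the $L^2$ space of $(x,z)$ with derivative bounds for $t\mapsto f(x+tz,t)$. See Appendices A.2–A.4. ∎

The largest grid gap satisfies $\Delta t\ge(T-\epsilon)/(pJ)$, so for fixed $p$ the last term of (1) is $O((\Delta t)^p)$. The coefficient of $\sqrt{\mathcal E}$ is just the number of blocks. Since all constants are explicit in $p$, we can also increase the order as we refine the grid.

**Corollary 1.** *Take $J=\lceil e\kappa_p\rceil$ and $N=pJ$.*

*(a) For $\delta\in(0,1)$, a choice $p=O(\log(2Ld\Theta/\delta))$ makes the last term of (1) at most $\delta$, with*

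$$N\le L^2d^2\epsilon^{-1}\operatorname{polylog}(L,d,T/\epsilon,1/\delta).$$

*(b) If $\rho_0<\infty$, the last term of (1) is $O(\exp(-cN^{2/3}))$ as $p\to\infty$.*

*(c) If $p_{\rm data}$ has bounded support and $\mathcal E(\theta)=0$, then for every $R'>0$,*

$$\max_{k,i}\ \operatorname*{ess\,sup}_{|y|\le R'}\,|f_\theta(y,t_{k,i})-f(y,t_{k,i})|=O\big(\exp(-cN^{2/3})\big).$$

*In (b) and (c), $c>0$ and the implied constants depend only on $p_{\rm data}$, $\epsilon$, $T$ and $R'$.*

*Proof.* Parts (a) and (b) follow by substitution, and (c) by differentiating the zero-loss equations. See Appendix A.5. ∎

## 4 Training by Successive Regressions

The $p$ equations within a block are coupled. They can still be solved by ordinary regressions against a slowly moving target.

> **Algorithm 1** High-Order Consistency Training
>
> **Input:** order $p$, number of blocks $J$, number of rounds $n$, decay rate $\mu=1-1/(48p^6)$
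>
> Set $g(\cdot,\epsilon)$ to the identity. For $k=0,\dots,J-1$:
>
> 1. Set $g(\cdot,t_{k,i})=0$ for $i=1,\dots,p$.
> 2. Repeat $n$ times: for every $i\ge1$, regress $\mathcal Y_{k,i}(g)$ on $x_{t_{k,i}}$ to obtain $\hat g_i$. Then set $g(\cdot,t_{k,i})\leftarrow\mu g(\cdot,t_{k,i})+(1-\mu)\hat g_i$ for every $i\ge1$.
>
> **Output:** $f_\theta=g$

**Theorem 2.** *In the setting of Theorem 1, suppose each $\hat g_i$ is within $\zeta$ of the conditional mean of its label in $L^2(p_{t_{k,i}})$. Let $\delta>0$ and $m_2=(\mathbb E|x_\epsilon|^2)^{1/2}$. If $n\ge192p^6\log\big(2p^2J(1+m_2/\delta)\big)$, then the output satisfies*

$$\operatorname{err}(T)\le2\epsilon\kappa_p(\kappa_p/J)^p+2\delta+12Jp^2\zeta .$$

*Proof.* Each round is a contraction in a weighted norm, up to the regression error. See Appendix A.6. ∎

With the parameters of Corollary 1(a), the total number $nN$ of regressions is $\tilde O(L^2d^2/\epsilon)$, which is polylogarithmic in $1/\delta$. To keep a single fitted function at each level, one can regress $\mu g+(1-\mu)\mathcal Y_{k,i}(g)$ directly. This is the same recursion with $\zeta$ replaced by $48p^6\zeta$.

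We can also let $\epsilon$ shrink with the accuracy. Suppose $|x|\le R$ with $R\ge1$. Feed the model $\mathcal N(0,T^2I)$ noise and project its output onto the ball of radius $R$. Convexity of relative entropy and Pinsker's inequality give $\operatorname{TV}(p_T,\mathcal N(0,T^2I))\le R/(2T)$. The output law $\hat p$ therefore satisfies

$$W_1(\hat p,p_{\rm data})\le\operatorname{err}(T)+\epsilon\sqrt d+R^2/T .$$

Taking $\epsilon=\delta/\sqrt d$ and $T=3R^2/\delta$ gives $\tilde O(L^2d^{5/2}/\delta)$ regressions. In this regime, we improve the bound stated by Li et al. by a factor of $L$, up to logarithms.

## 5 Lower Bounds

A *linear scheme with $N$ levels* consists of times $t_0=\epsilon$ and $t_1,\dots,t_N\in[\epsilon,T]$ with $t_N=T$, together with real coefficients $\Lambda_{ij}$. A solution is a family $g_i\in L^2(p_{t_i})$ with $g_0$ the identity and

$$\sum_{j=0}^N\Lambda_{ij}\,\mathbb E[g_j(x_{t_j})\mid x_{t_i}]=0,\qquad i=1,\dots,N .$$

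The zero-excess-loss equations of both standard and high-order consistency training have this form. The following examples have $d=1$, $L=1$ and $\rho_0\le2$.

**Theorem 3.** *(a) For $p_{\rm data}=\mathcal N(0,1)$ and any increasing grid, the solution of standard consistency training satisfies*

$$\operatorname{err}(T)\ge1-\exp\Big(-\frac{(\arctan T-\arctan\epsilon)^2}{2N}\Big)=\Omega(1/N).$$

*(b) Suppose a linear scheme has a unique solution for each $p_{\rm data}=\mathcal N(0,u)$ with $0<u\le1$. Then*

$$\sup_{0<u\le1}\operatorname{err}(T)\ge\epsilon\exp\Big(-\frac{\pi^2(2N+1)}{2\Theta'}\Big),\qquad\Theta'=\log\frac{T\sqrt{1+\epsilon^2}}{\epsilon\sqrt{1+T^2}}.$$

*Proof.* Part (a) is an elementary calculation. Part (b) adapts Newman's (1964) lower bound for rational approximation. See Appendix A.7. ∎

By (a), the standard loss must be changed to go beyond first order. By (b), the $O(\log^{3/2}(1/\delta))$ levels given by Corollary 1(b) are within a factor $O(\sqrt{\log(1/\delta)})$ of optimal among linear schemes, over data with bounded $L$ and $\rho_0$.

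## 6 Conclusion

High-order accuracy of consistency models requires neither a teacher nor a Lipschitz network. A fixed linear combination of outputs along each noising line gives every order, and it gives stretched-exponential convergence for all bounded data.

Our results concern the true PF ODE and do not address imitation of an inaccurate teacher. We take the regression error as given and do not bound its sample cost. The general upper bound on $L$ is exponential in $R^2/\epsilon^2$. Whether the exponent $2/3$ can be raised to $1$ remains open.

# Appendix A Proofs

## A.1 Notations

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $(x,z)$, with norm $\|\cdot\|$. The map $\Pi_t=\mathbb E[\,\cdot\mid x_t]$ is an orthogonal projection on $\mathcal H$.

The field $v$ is smooth. Two applications of Jensen's inequality give

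$$\tfrac12|v(y,t)|^2\le\log\mathbb E\big[e^{|z|^2/2}\mid x_t=y\big]=-\log\mathbb E\,e^{-|y-x|^2/(2t^2)}\le\frac{\mathbb E|y-x|^2}{2t^2}.$$

Thus $v$ has linear growth, and the flow is globally defined and smooth.

Put $F(t)=f(x+tz,t)$. Since $\partial_tf+(\nabla f)v=0$, we have $F'(t)=\nabla f(x_t,t)\,(z-v(x_t,t))$. The Jacobian is bounded because $L<\infty$, so

$$\Pi_tF'(t)=0.\tag{2}$$

We also use the coordinates $\sigma=1/t$ and $Y=y/t$. At a point $(Y,\sigma)$, let $\mathbb E_\pi$ denote expectation over $x'$ under the posterior

$$\pi(dx')\propto e^{-|Y-\sigma x'|^2/2}\,p_{\rm data}(dx'),$$

and define

$$m=\mathbb E_\pi x',\qquad z'=Y-\sigma x',\qquad\nu=\mathbb E_\pi z',\qquad\xi=\sigma(x'-m)=\nu-z'.$$

The PF ODE becomes $dY/d\sigma=m(Y,\sigma)$. Let $U_{t\to s}$ be the Jacobian of its flow from noise level $t$ to $s\le t$, at any point. By the definition of $L$,

$$\|U_{t\to s}\|_{\rm op}\le L\,\frac{a(t)}{a(s)},\qquad a(t):=\frac t{\sqrt{1+t^2}},\tag{3}$$

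and $L$ is the least constant with this property.

If $|x|\le R$, then $\nabla m=\sigma\operatorname{Cov}_\pi(x')$ has norm at most $\sigma R^2$. Grönwall's inequality and the monotonicity of $a$ give $L\le e^{R^2/(2\epsilon^2)}$. Also $|\xi|\le2R/\epsilon$, which gives the stated bound on $\rho_0$.

## A.2 Stability

In this subsection, integrals are over $[0,1]$, and $P,Q$ are polynomials with values in a real Hilbert space.

**Lemma 1.**

*(i) If a real polynomial $q$ has degree at most $2p-1$ and a nonnegative coefficient of $s^{2p-1}$, then $\sum_ib_iq(c_i)\ge\int q$.*

*(ii) If $\deg Q\le p-1$, then $\max_{[0,1]}\|Q\|^2\le p^2\int\|Q\|^2$. If $\deg P\le p$, then $\int\|P'\|^2\le12p^4\int\|P\|^2$.*

*(iii) For $1\le i\le p$, we have $b_i\ge p^{-2}$ and $c_i\ge1/(2p^2)$. Moreover, $\sum_ib_iD_{i0}^2\le p^2$.*

*Proof.* (i) The monic polynomial $(s-1)\prod_{1\le i<p}(s-c_i)^2$ vanishes at $c_1,\dots,c_p$ and has negative integral. Subtract a nonnegative multiple of it from $q$ to lower the degree, and apply exactness of the rule.

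(ii) The orthonormal Legendre polynomials $\phi_n$ on $[0,1]$ satisfy $\max\phi_n^2=2n+1$ and $\int(\phi_n')^2=2n(n+1)(2n+1)$. Expand in this basis and apply Cauchy–Schwarz, using

$$\sum_{n<p}(2n+1)=p^2,\qquad\sum_{n\le p}2n(n+1)(2n+1)=p(p+1)^2(p+2)\le12p^4 .$$

(iii) Let $\tilde\ell_i$ be the Lagrange basis for $c_1,\dots,c_p$. Exactness gives $b_i=\int\tilde\ell_i^2$, so (ii) gives $1\le p^2b_i$. By (ii) again, the probability density $\tilde\ell_i^2/b_i$ is at most $p^2$, so its mean is at least $1/(2p^2)$. By (i), this mean is at most $c_i$.

Finally, $\int\ell_0\ell_0''=0$ by exactness. Integration by parts and (ii) give

$$\sum_ib_iD_{i0}^2=\int(\ell_0')^2=-\ell_0'(0)\le p\Big(\int(\ell_0')^2\Big)^{1/2}.\qquad∎$$

Let $\mathcal H_1,\dots,\mathcal H_p$ be arbitrary closed subspaces of a real Hilbert space, with orthogonal projections $\Pi_i$. For $u\in\bigoplus_i\mathcal H_i$, define $(Au)_i=\Pi_i\sum_{j=1}^pD_{ij}u_j$ and

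$$|u|_b^2=\sum_ib_i\|u_i\|^2,\qquad\|u\|_*^2=\sum_i\frac{b_i}{c_i}\|u_i\|^2,\qquad S(u)^2=\sum_i\frac{b_i}{c_i^2}\|u_i\|^2 .$$

By Lemma 1(iii), $\max_i\|u_i\|\le p\|u\|_*\le pS(u)$.

**Lemma 2.** *(a) We have*

$$\langle Au,u\rangle_*=\tfrac12\|u_p\|^2+\tfrac12S(u)^2,\qquad\|Au\|_*^2\le24p^6\|u\|_*^2 .$$

*For $\gamma=1/(48p^6)$, the operator $I-\gamma A$ has $\|\cdot\|_*$-norm at most $1-\gamma/4$.*

*(b) For any vector $u_0$ and any $q\in\bigoplus_i\mathcal H_i$, the system*

$$\Pi_i\sum_{j=0}^pD_{ij}u_j=q_i\qquad(1\le i\le p)$$

*has a unique solution $u\in\bigoplus_i\mathcal H_i$. It satisfies*

$$\|u_p\|\le\|u_0\|+|q|_b,\qquad S(u)\le2\big(p\|u_0\|+|q|_b\big).$$

*Proof.* (a) Let $P(s)=sQ(s)$ interpolate $0,u_1,\dots,u_p$ at $c_0,\dots,c_p$. Since $u_i\in\mathcal H_i$, the projections drop out of the inner product. Exactness gives

$$\langle Au,u\rangle_*=\sum_ib_i\langle P'(c_i),Q(c_i)\rangle=\int\langle Q+sQ',Q\rangle=\tfrac12\|Q(1)\|^2+\tfrac12\int\|Q\|^2 .$$

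Here $Q(1)=u_p$ and $\int\|Q\|^2=S(u)^2$. Next, parts (iii), (ii) and (i) of Lemma 1 give, in turn,

$$\|Au\|_*^2\le2p^2\int\|P'\|^2\le24p^6\int s\|Q\|^2\le24p^6\sum_ib_ic_i\|Q(c_i)\|^2=24p^6\|u\|_*^2 .$$

Consequently,

$$\|(I-\gamma A)u\|_*^2\le(1-\gamma+24p^6\gamma^2)\|u\|_*^2=(1-\gamma/2)\|u\|_*^2 .$$

(b) The system reads $Au=\tilde q$, where $\tilde q_i=q_i-D_{i0}\Pi_iu_0$. Lemma 1(iii) gives $|\tilde q|_b\le|q|_b+p\|u_0\|$. By (a), $A$ is invertible and

$$\tfrac12\|u_p\|^2+\tfrac12S(u)^2=\langle\tilde q,u\rangle_*\le|\tilde q|_b\,S(u).$$

Hence $S(u)\le2|\tilde q|_b$ and $\|u_p\|\le|\tilde q|_b$. This proves the bound on $S(u)$, and it proves the bound on $\|u_p\|$ when $u_0=0$.

When $q=0$, let $P$ interpolate $u_0,\dots,u_p$. The coefficient of $s^{2p-1}$ in $\langle P',P\rangle$ is nonnegative, so Lemma 1(i) gives

$$0=\sum_ib_i\langle P'(c_i),u_i\rangle\ge\int\langle P',P\rangle=\tfrac12\big(\|u_p\|^2-\|u_0\|^2\big).$$

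The general case follows by linearity. ∎

We now apply Lemma 2 block by block. Suppose $G(t)$ lies in the range of $\Pi_t$ at every grid level, and let $q_{k,i}=\Pi_{t_{k,i}}\sum_jD_{ij}G(t_{k,j})$. Then

$$\max_k\|G(T_k)\|\le\|G(\epsilon)\|+\sum_k|q_k|_b,\qquad\max_{k,i}\|G(t_{k,i})\|\le2p^2\Big(\|G(\epsilon)\|+\sum_k|q_k|_b\Big).\tag{4}$$

## A.3 Regularity Along Noising Lines

Fix $t_*\in[\epsilon,T]$ and put $\sigma_*=1/t_*$. Let $Y(\sigma)$, for $\sigma\in[\sigma_*,1/\epsilon]$, be the ODE trajectory starting from $Y_*=z+\sigma_*x$. We first control the posterior along this entire trajectory.

**Lemma 3.** *There is a random variable $K\ge1$ with $(\mathbb EK^q)^{1/q}\le2(d+\Theta)+q$ for all $q\ge1$ such that the following holds. With $M=4\sqrt K$ and $\rho=\min(\rho_0,M)$, we have $|z|\le M/2$, and every point of the trajectory satisfies*

$$|\nu|\le M/2,\qquad\mathbb E_\pi e^{|\xi|^2/\rho^2}\le e.\tag{5}$$

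*Proof.* Let $V(\sigma)=\mathbb E_\pi e^{|z'|^2/4}$, evaluated at $(Y(\sigma),\sigma)$. For fixed $x'$ we have $dz'/d\sigma=-\xi/\sigma$. Differentiating the ratio of integrals that defines $V$ gives

$$\sigma V'=\tfrac12\mathbb E_\pi\big[(z'\cdot\xi)\,e^{|z'|^2/4}\big]-V\,\mathbb E_\pi[z'\cdot\xi].$$

Here $|z'\cdot\xi|\le(3|z'|^2+|\nu|^2)/2$ and $-\mathbb E_\pi[z'\cdot\xi]=\mathbb E_\pi|z'|^2-|\nu|^2\ge0$. Increasing functions of $|z'|$ are positively correlated, so $V\,\mathbb E_\pi|z'|^2\le\mathbb E_\pi[|z'|^2e^{|z'|^2/4}]$. It follows that

$$\sigma|V'|\le2\,\mathbb E_\pi\big[|z'|^2e^{|z'|^2/4}\big].$$

For each $\sigma$, the point $Y(\sigma)$ has the law of $z+\sigma x$. After averaging over $Y(\sigma)$, the vector $z'$ is therefore standard Gaussian. This gives $\mathbb EV=2^{d/2}$ and $\mathbb E|V'|\le4d\,2^{d/2}/\sigma$, so

$$\mathbb E\sup_\sigma V\le2^{d/2}(1+4d\Theta).$$

Set $K=\max(1,\ |z|^2/4,\ \sup_\sigma\log V)$. Then $\mathbb Ee^K\le2^{d/2}(4+4d\Theta)\le e^{2(d+\Theta)}$. Thus $\mathbb P(K>2(d+\Theta)+s)\le e^{-s}$ for $s\geq0$, which implies the moment bound.

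Jensen's inequality gives $|\nu|^2\le4K$. Since $|\xi|^2\le2|z'|^2+2|\nu|^2$, we get $\mathbb E_\pi e^{|\xi|^2/8}\le e^{2K}$. Jensen's inequality for the power $1/(2K)$ then gives $\mathbb E_\pi e^{|\xi|^2/M^2}\le e$. The same bound with $\rho_0$ in place of $M$ holds by definition. ∎

**Lemma 4.** *Suppose (5) holds at $(Y,\sigma)$ with $1\le\rho\le M$, and write $\bar m=m(Y,\sigma)$. The function*

$$B(\omega,\eta)=\sigma\big[m\big(Y+\eta\sigma\bar m+\omega,\ \sigma(1+\eta)\big)-\bar m\big]$$

*extends holomorphically to $|\omega|<1/(30\rho)$, $|\eta|<1/(30\rho M)$, where it satisfies $|B|\le2\rho$. For $|\omega|\le1/(60\rho)$,*

$$|B(\omega,0)-\sigma\nabla m(Y,\sigma)\,\omega|\le3600\rho^3|\omega|^2.\tag{6}$$

*Proof.* At the shifted point, $z'$ is replaced by $\nu+\omega-(1+\eta)\xi$. For real arguments, this gives $B=\mathbb E_\pi[\xi e^\psi]/\mathbb E_\pi[e^\psi]$, where

$$\psi=\eta\,\xi\cdot\nu+(1+\eta)\,\xi\cdot\omega-(\eta+\eta^2/2)|\xi|^2 .$$

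Extend the dot product bilinearly and put $\alpha=|\xi|/\rho$. On the stated complex domain,

$$|\psi|\le\frac{3\alpha+\frac32\alpha^2}{30}\le\frac{1+\alpha^2}{10}.$$

By (5) and Jensen's inequality, $\mathbb E_\pi e^{|\psi|}\le e^{1/5}$, $\mathbb E_\pi e^{2|\psi|}\le e^{2/5}$ and $\mathbb E_\pi\alpha^2\le1$. The numerator and denominator of $B$ are holomorphic by dominated convergence, and

$$|\mathbb E_\pi e^\psi|\ge2-e^{1/5}>0.77,\qquad|\mathbb E_\pi[\xi e^\psi]|\le e^{1/5}\rho<1.23\rho .$$

Hence $|B|\le2\rho$. Since $B(0,0)=0$, Cauchy's estimates along the complex line through $\omega$ bound the left side of (6) by $2\rho\sum_{j\ge2}(30\rho|\omega|)^j\le3600\rho^3|\omega|^2$. ∎

**Lemma 5.** *For a universal constant $C'$, all $n\ge1$ and all $t_*\in[\epsilon,T]$,*

$$\|F^{(n)}(t_*)\|\le n!\,\epsilon\left(\frac{C'L^2\Theta}{\epsilon\,t_*}\min\big(\rho_0,\sqrt{d_n}\big)^3\sqrt{d_n}\right)^{n},\qquad d_n=d+n+\Theta .$$

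*Proof.* Fix $(x,z)$, and take $M$ and $\rho$ from Lemma 3. Put

$$\Gamma=\frac{2\Theta}\epsilon,\qquad\beta=3600\rho^3,\qquad r_0=\frac1{8L^2\beta\Gamma},\qquad r_1=\frac{r_0}{3M}.$$

Since $1/a(s)\le1+1/s$, we have $1/a(s)\le\Gamma$ on $[\epsilon,T]$ and $\int_\epsilon^T\frac{dr}{r\,a(r)}\le\Gamma$.

*Step 1: complex perturbations in space.* Start the ODE at $(Y_*+w_0,\sigma_*)$, where $w_0\in\mathbb C^d$ and $|w_0|<r_0$. Use the extension of $m$ supplied by Lemma 4 around the real trajectory. Let $w(s)$ be the deviation from that trajectory at noise level $s$, and put $W(s)=a(s)|w(s)|$.

As long as $W\le2Lr_0$, we have

$$|w|\le2Lr_0\Gamma=\frac1{4L\beta}<\frac1{60\rho},$$

so (6) applies. Variation of constants and (3) then give

$$W(s)\le L|w_0|+L\beta\int_s^{t_*}\frac{W(r)^2}{r\,a(r)}\,dr\le Lr_0+4L^3\beta\Gamma r_0^2=\tfrac32Lr_0 .$$

By continuity, $W$ never reaches $2Lr_0$. The solution therefore exists down to level $\epsilon$. The map $\Psi:w_0\mapsto w(\epsilon)$ is holomorphic on $|w_0|<r_0$ and satisfies $|\Psi|\le1$.

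*Step 2: complex perturbations in time.* Take $B$, $\bar m$ and $\nu$ at $(Y_*,\sigma_*)$. At time $\sigma_*(1+\eta)$, the noising line passes through

$$z+\sigma_*(1+\eta)x=Y_*+\eta\sigma_*\bar m+\eta(\nu-z).$$

Transporting this point to time $\sigma_*$ along the ODE amounts to solving

$$\frac{d\omega}{d\lambda}=\eta\,B(\omega,\lambda\eta),\qquad\omega(1)=\eta(\nu-z),$$

from $\lambda=1$ to $\lambda=0$. For complex $|\eta|<r_1$, Lemma 4 and $|\nu-z|\le M$ give $|\omega(\lambda)|\le|\eta|(M+2\rho)<r_0$. The solution thus stays in the domain of $B$, and $w_0(\eta):=\omega(0)$ is holomorphic with $|w_0(\eta)|<r_0$.

For real $t$ near $t_*$, the flow property gives

$$F(t)-F(t_*)=\epsilon\,\Psi\big(w_0(t_*/t-1)\big).$$

The right side is holomorphic and bounded by $\epsilon$ on the disc $|t-t_*|<r_1t_*/2$. By Cauchy's estimate, for a universal $C''$,

$$|F^{(n)}(t_*)|\le n!\,\epsilon\Big(\frac2{r_1t_*}\Big)^n=n!\,\epsilon\Big(\frac{C''L^2\Theta\,\rho^3M}{\epsilon\,t_*}\Big)^n .$$

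*Step 3: averaging.* We have $\rho^3M\le\min(\rho_0^3M,M^4)$. Lemma 3 with $q=n$ and $q=4n$ gives

$$(\mathbb EM^{2n})^{1/2}\le\big(8\sqrt{d_n}\big)^n,\qquad(\mathbb EM^{8n})^{1/2}\le\big(8\sqrt{d_n}\big)^{4n}.$$

Taking $L^2$ norms in Step 2 proves the lemma. ∎

## A.4 Proof of Theorem 1

Define the truncation error

$$\tau_{k,i}=\sum_{j=0}^pD_{ij}F(t_{k,j})-h_kF'(t_{k,i}),$$

and put $\varphi(s)=F(T_k+sh_k)$. Differentiating the interpolation remainder at $c_i$ gives

$$\tau_{k,i}=-\varphi[c_0,\dots,c_p,c_i]\prod_{j\ne i}(c_i-c_j).$$

The product has absolute value at most one. By the Hermite–Genocchi formula, the divided difference is an average of $\varphi^{(p+1)}/(p+1)!$ against a deterministic probability measure on $[0,1]$.

Since $J\ge\Theta$, we have $h_k/T_k\le2\Theta/J$. Minkowski's inequality, Lemma 5 and $d_{p+1}\le2d_p$ now give, for a sufficiently large universal $C$ in $\kappa_p$,

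$$\|\tau_{k,i}\|\le\bar\tau:=\epsilon(\kappa_p/J)^{p+1}.\tag{7}$$

Next, let

$$r_{k,i}=\Pi_{t_{k,i}}\sum_{j=0}^pD_{ij}f_\theta(x_{t_{k,j}},t_{k,j}).$$

This is the difference between the model output and the conditional mean of its label. The $N$ levels are distinct, so these conditional means attain the infimum in Definition 1. Therefore

$$\mathcal E(\theta)=\frac1J\sum_k|r_k|_b^2 .$$

Apply (4) to $G(t)=f_\theta(x_t,t)-F(t)$. We have $G(\epsilon)=0$, and (2) gives $q_{k,i}=r_{k,i}-\Pi_{t_{k,i}}\tau_{k,i}$. By Cauchy–Schwarz, (7) and $\sum_ib_i=1$,

$$\sum_k|q_k|_b\le J\sqrt{\mathcal E(\theta)}+J\bar\tau .$$

This proves both error bounds. Finally, $\mathcal E=0$ means that every $r_{k,i}$ vanishes. Existence and uniqueness follow from Lemma 2(b), one block at a time. ∎

## A.5 Proof of Corollary 1

With $J=\lceil e\kappa_p\rceil$, the last term of (1) is at most $\epsilon\kappa_pe^{-p}\le CL^2\Theta^2d_p^2e^{-p}$, and $N=O(p\kappa_p)$. This proves (a). If $\rho_0<\infty$, then $\kappa_p\asymp\sqrt p$ and $N\asymp p^{3/2}$ as $p\to\infty$, which proves (b).

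For (c), constants may depend on $p_{\rm data}$, $\epsilon$, $T$ and $R'$, but not on $p$ or $J$. We show that the derivatives of the zero-loss solution up to order $d$ grow at most polynomially in $N$. For a function at level $t$, let $\partial^\alpha$ denote the scaled weak derivative $(t\partial_y)^\alpha$, and take norms in $L^2(p_t)$.

*Step 1: differentiating conditional expectations.* For two levels $t_i,t_j$ of a block, write

$$P_{ij}g(y)=\mathbb E[g(x_{t_j})\mid x_{t_i}=y]=\int g\Big(x'+\frac{t_j}{t_i}(y-x')\Big)\,\pi_i(y,x')\,p_{\rm data}(dx'),$$

where $\pi_i(y,\cdot)$ is the posterior density with respect to $p_{\rm data}$. Since the data are bounded, each $y$-derivative of $\log\pi_i$ of positive order is bounded. Hence $|\partial^\alpha\pi_i|\le C_\alpha\pi_i$. The Leibniz rule and conditional Jensen's inequality give, for $|\alpha|\ge1$,

$$\|\partial^\alpha P_{ij}g-P_{ij}\partial^\alpha g\|\le C_\alpha\max_{|\alpha'|<|\alpha|}\|\partial^{\alpha'}g\|,\tag{8}$$

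whenever $g$ has square-integrable derivatives up to order $|\alpha|$.

*Step 2: the derivatives exist.* Suppose the incoming function $g_0$ of a block has square-integrable derivatives up to order $d$. By Lemma 2(a), the iteration

$$g_i\leftarrow g_i-\gamma\sum_{j=0}^pD_{ij}P_{ij}g_j\qquad(1\le i\le p),$$

started at zero, converges in $L^2$ to the solution on that block. By (8), the derivatives $\partial^\alpha g_i$ obey the same contractive recursion, with forcing controlled by $\partial^\alpha g_0$ and by lower derivatives. Induction on $|\alpha|\le d$ shows that they stay bounded in $L^2$. By weak compactness, the limit has these derivatives in $L^2$ too. Since the first incoming function is the identity, this holds on every block.

*Step 3: polynomial bounds.* Lemma 2(a), with every space equal to $\mathbb R$, gives $D_{ij}^2\le48p^{10}$ for $j\ge1$. The rows of $D$ sum to zero, so $\sum_{j=0}^p|D_{ij}|\le14p^6$.

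Let $S_n$ be the largest norm of a derivative of the solution of order at most $n$, over all levels. By (4), $S_0\le2p^2\|x_\epsilon\|$. Differentiate the equations $\sum_jD_{ij}P_{ij}g_j=0$ and apply (8) and (4) to obtain

$$S_n\le Cp^2(1+Jp^6S_{n-1})\qquad(1\le n\le d).$$

Hence $S_d\le CN^C$.

*Step 4: interpolation.* On the ball $\mathcal B=\{|y|<R'\}$, the densities $p_t$ are bounded below and the derivatives of $f(\cdot,t)$ up to order $d$ are bounded above, uniformly in $t\in[\epsilon,T]$. At each grid level, the difference $g=f_\theta(\cdot,t)-f(\cdot,t)$ therefore satisfies

$$\|g\|_{H^d(\mathcal B)}\le CN^C,\qquad\|g\|_{L^2(\mathcal B)}\le Cp^2e^{-cN^{2/3}}.$$

The Gagliardo–Nirenberg inequality $\|g\|_{L^\infty(\mathcal B)}\le C\|g\|_{L^2(\mathcal B)}^{1/2}\|g\|_{H^d(\mathcal B)}^{1/2}$ proves (c), after decreasing $c$. ∎

## A.6 Proof of Theorem 2

Fix block $k$. Let $G_0\in\mathcal H$ be the output of the already trained function at $T_k$, and put $E_k=\operatorname{err}(T_k)$. Then $\|G_0\|\le m_2+E_k$. Let $G^\star$ solve the block equations with incoming value $G_0$ and zero residual. Lemma 2(b), (2) and (7) give

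$$\|G^\star_p-F(T_{k+1})\|\le E_k+\bar\tau,\qquad\|G^\star\|_*\le2p\,(m_2+E_k).$$

Let $u$ be the current iterate minus $G^\star$. One round replaces $u$ by $(I-\gamma A)u+\gamma\chi$, where $\gamma=1-\mu$ and $\chi$ collects the regression errors. Lemma 1(iii) gives $\|\chi\|_*\le\sqrt2\,p\zeta$. After $n$ rounds, Lemma 2(a) yields

$$\|u_p\|\le p\|u\|_*\le2p^2e^{-\gamma n/4}(m_2+E_k)+4\sqrt2\,p^2\zeta\le\frac{\delta+E_k}J+6p^2\zeta .$$

Therefore

$$E_{k+1}\le(1+1/J)E_k+\bar\tau+\delta/J+6p^2\zeta .$$

The theorem follows from $E_0=0$ and $\sum_{k<J}(1+1/J)^k\le2J$. ∎

## A.7 Proof of Theorem 3

For $p_{\rm data}=\mathcal N(0,u)$ in one dimension,

$$f(y,t)=\sqrt{\frac{u+\epsilon^2}{u+t^2}}\;y,\qquad\mathbb E[x_s\mid x_t]=\frac{u+st}{u+t^2}\,x_t .$$

(a) Let $u=1$ and $\vartheta_i=\arctan t_i$. The standardized variables $x_{t_i}/\sqrt{1+t_i^2}$ at consecutive levels have correlation $\cos(\vartheta_i-\vartheta_{i-1})$. The recursion $g_i(x_{t_i})=\mathbb E[g_{i-1}(x_{t_{i-1}})\mid x_{t_i}]$ thus gives

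$$g_N=f(\cdot,T)\prod_{i=1}^N\cos(\vartheta_i-\vartheta_{i-1}).$$

Since $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$, Cauchy–Schwarz bounds the product by $\exp(-(\vartheta_N-\vartheta_0)^2/(2N))$. The claim follows from $\|F(T)\|=\sqrt{1+\epsilon^2}\ge1$.

(b) Conditional expectation between jointly Gaussian variables acts diagonally on Hermite expansions. The degree-one part of a solution is therefore again a solution. By uniqueness, $g_j(y)=\alpha_jy$, where $\alpha_0=1$ and

$$\sum_{j=0}^N\Lambda_{ij}(u+t_it_j)\,\alpha_j=0\qquad(1\le i\le N).$$

Uniqueness also makes this system in $\alpha_1,\dots,\alpha_N$ nonsingular. By Cramer's rule, $\alpha_N$ is a ratio of polynomials in $u$ of degree at most $N$.

The true coefficient is $w=\sqrt{(u+\epsilon^2)/(u+T^2)}$. As $u$ ranges over $(0,1]$, $w$ ranges over an interval $\mathcal I$ with $\int_{\mathcal I}dw/w=\Theta'$. Since $u$ is a Möbius function of $w^2$, we can write $\alpha_N=P(w^2)/Q(w^2)$ with $\deg P,\deg Q\le N$. Moreover,

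$$\operatorname{err}(T)=\sqrt{u+\epsilon^2}\;|\alpha_N/w-1|\ge\epsilon\,|\alpha_N/w-1| .$$

Put $\lambda=\sup_{\mathcal I}|\alpha_N/w-1|$. If $\lambda\ge1$, we are done. Otherwise $\alpha_N>0$ on $\mathcal I$. The nonzero polynomial $H(w)=P(w^2)+wQ(w^2)$ has degree at most $2N+1$ and satisfies

$$\Big|\frac{H(-w)}{H(w)}\Big|=\frac{|\alpha_N-w|}{\alpha_N+w}\le\lambda\qquad\text{on }\mathcal I .$$

For each nonzero complex root $r$ of $H$, we have $|w+r|\ge\big|w-|r|\big|$ and $|w-r|\le w+|r|$. Hence

$$\int_{\mathcal I}\log\Big|\frac{w+r}{w-r}\Big|\,\frac{dw}w\ge-\int_0^\infty\log\Big|\frac{s+1}{s-1}\Big|\,\frac{ds}s=-\frac{\pi^2}2 .$$

Roots at zero contribute nothing. Summing over all roots gives $\Theta'\log\lambda\ge-(2N+1)\pi^2/2$, which proves the claim. ∎

**Remark 1.** On this Gaussian family, high-order consistency training attains an exponential rate. For $|t-t_*|\le t_*/2$ we have $\operatorname{Re}t^2\ge|t|^2/2$, so the explicit $F$ is holomorphic there with $\|F(t)\|\le2$. Cauchy's estimate then replaces $\bar\tau$ in (7) by $2(4\Theta/J)^{p+1}$. With $J=\lceil4e\Theta\rceil$, the zero-excess-loss solution satisfies $\operatorname{err}(T)\le2Je^{-N/J}$. For fixed $\epsilon$ and $T$, the optimal number of levels for this family is therefore of order $\log(1/\delta)$.
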